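# Sharp Limits on Nested Relaxations Generated by LP Post-Optimization for Profit-Maximizing Fixed-Charge Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glover and Sherali proposed strengthening a fixed-charge model by generating nested constraints through LP post-optimization and adding inequalities valid for the resulting set. We bound what this scheme can achieve when the full convex hull is used for every choice, order, and positive scaling of the variables at once. We consider profit-maximizing problems in which zero activity is feasible and each capacity is attained in the LP relaxation. If the fixed charges absorb at most a fraction $1-\varepsilon$ of the revenue at an LP optimum, the largest factor by which the scheme can lower the LP bound is $\ln(1/\varepsilon)+\ln\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. Without this condition, the scheme improves on a clique relaxation by a factor of at most 3, and 3 is best possible. For 0-1 packing problems, two rounds coincide with the clique relaxation up to a factor of 7, and the worst integrality gap after $r<n$ rounds in $n$ variables lies between $n/(2r)$ and $n/r$.

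**Keywords:** fixed-charge problems, nested constraints, cutting-plane closures, clique inequalities, integrality gap

Cutting planes for fixed-charge models usually come from a relaxation whose convex hull is partly understood. Single rows yield the flow cover inequalities (Padberg, Van Roy, and Wolsey, 1985). Multi-period structures yield the lot-sizing inequalities (Barany, Van Roy, and Wolsey, 1984; Atamtürk and Muñoz, 2004).

Glover and Sherali (2005) studied the set $X_n$ defined by variable upper bounds $0\le x_j\le\alpha_jy_j$, binary $y$, and nested rows $x_1+\dots+x_k\le\beta_k$. They derived several families of cuts, described $\operatorname{conv}(X_2)$, and gave a recursive higher dimensional construction of $\operatorname{conv}(X_n)$. They also observed that a model need not contain nested rows for these results to apply. One may select key variables, rescale them, and obtain each $\beta_k$ by maximizing a partial sum over the LP relaxation. We ask how much this scheme could deliver if $\operatorname{conv}(X_n)$ were known completely and all selections were used together. The answer limits every family of cuts for $X_n$, including those not yet discovered.

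Consider the problem

$$
\text{FC:}\qquad v^*=\max\{px-fy:\ x\in P,\ x\le y,\ y\in\{0,1\}^n\}, \tag{1}
$$

where $p\in\mathbb R^n$, $f\ge0$, and

$$
P\subseteq[0,1]^n\text{ is compact and convex},\qquad 0\in P,\qquad \max_{x\in P}x_j=1\quad\forall j. \tag{2}
$$

The last condition says that the capacities have been tightened by LP and scaled to one. Packing constraints and flow conservation equations are allowed, but mandatory demands are not. The LP bound is $v_{LP}=\max\{(p-f)x:x\in P\}$.

Given distinct key indices $j_1,\dots,j_m$ and scalings $\alpha_1,\dots,\alpha_m>0$, post-optimization produces

$$
\beta_k=\max\Big\{\sum_{i=1}^k\alpha_ix_{j_i}:\ x\in P\Big\},\qquad k=1,\dots,m.
$$

The associated *nested relaxation* $X$ consists of all $(x,y)$ satisfying

$$
0\le x\le y,\qquad y\in\{0,1\}^n, \tag{3a}
$$

$$
\sum_{i=1}^k\alpha_ix_{j_i}\le\beta_k,\qquad k=1,\dots,m. \tag{3b}
$$

In the scaled key variables this is the set of Glover and Sherali, except that we permit redundant rows. By (2),

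$$
\alpha_k\le\beta_k\quad\forall k,\qquad \beta_1\le\dots\le\beta_m. \tag{4}
$$

The *nested closure* $N(P)$ is the set of $(x,y)$ with $x\in P$ that lie in $\operatorname{conv}(X)$ for every nested relaxation $X$. Let $v_N$ be the maximum of $px-fy$ over $N(P)$, so that $v^*\le v_N\le v_{LP}$. If $P$ is itself defined by nested rows, one of these relaxations is the feasible set of FC, and $v_N=v^*$.

The closest analysis of a closure is that of Bodur et al. (2018). For preprocessed pure integer packing problems, they show that all relaxations with $k$ aggregated rows together improve the LP bound by a factor of at most $k+1$. A nested relaxation can have $n$ rows, so this gives no useful limit here.

The points of $X$ with $x=y$ are the solutions of an unsplittable flow problem on a path in which all demands share an endpoint. For such problems, geometrically growing data produce an LP gap linear in $n$ (Chakrabarti et al., 2007), and our examples build on this device. Chekuri, Ene, and Korula (2009) showed that clique-type inequalities reduce the gap to a constant. The existence of some constant in the pure 0-1 case of Proposition 4 is therefore due to them. To our knowledge, the exact constant, its extension to continuous activities, and the results on $N(P)$ are new.

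Section 1 proves a decomposition result for a single nested relaxation. Section 2 uses it to determine the largest value of $v_{LP}/v_N$ at a given profit margin, up to an additive constant. Section 3 proves the tight factor 3 against the clique bound. Section 4 treats repeated application to 0-1 packing problems.

## 1. A decomposition result for nested relaxations

A *mode* is a pair $(j,u)$ with $0<u\le1$, representing activity $j$ being open at level $u$. A *plan* $\mu$ assigns weights $\mu_{ju}\ge0$ to finitely many modes, with total weight at most one for each activity. Put

$$
x_j(\mu)=\sum_u u\,\mu_{ju},\qquad y_j(\mu)=\sum_u\mu_{ju}.
$$

Fix a nested relaxation $X$, and renumber the variables so that $j_k=k$. A mode $(j,u)$ of a key activity has *size* $\alpha_ju$. It is *large* if its size exceeds $\beta_j/2$, and *small* otherwise. For large modes, write

$$
(j,u)\prec(k,v)\quad\Longleftrightarrow\quad j<k\ \text{ and }\ \alpha_ju+\alpha_kv\le\beta_k. \tag{5}
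$$

This is a strict partial order, since $(j,u)\prec(k,v)\prec(l,w)$ gives

$$
\alpha_ju\le\beta_k-\alpha_kv<\alpha_kv\le\beta_l-\alpha_lw.
$$

**Proposition 1.** Let $\mu$ be a plan such that $x(\mu)$ satisfies (3b) and every antichain of large modes has weight at most $\omega$, where $\omega\ge0$. Then

$$
\frac{(x(\mu),y(\mu))}{2+\omega}\in\operatorname{conv}(X).
$$

*Proof.* A non-key activity contributes a separate factor $\{0\le x_j\le y_j\le1\}$ to $\operatorname{conv}(X)$, so we may ignore it. Lowering the weights and raising $\omega$ preserve the hypotheses, and $\operatorname{conv}(X)$ is closed. We may therefore assume that the weights and $\omega$ are rational.

Choose a positive integer $M$ for which $M\omega$ and all $M\mu_{ju}$ are integers, and make $M\mu_{ju}$ copies of each mode. Copies of the same mode are incomparable. By Dilworth's theorem (Dilworth, 1950), the large copies can be partitioned into $M\omega$ chains, some possibly empty.

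We distribute all copies among $(2+\omega)M$ bins. The *load* of a bin is the total size of its contents. Each chain *holds* one bin, different chains hold different bins, and the remaining $2M$ bins are *free*. Step $k$ places the copies of activity $k$. We maintain two properties.

- **(I)** After step $k$, no bin contains two copies of one activity, and the contents of every bin satisfy the first $k$ rows of (3b).
- **(II)** If the first unplaced element of a chain is a copy of $(l,v)$, then the bin held by that chain has load at most $\beta_l-\alpha_lv$.

Initially all bins are empty, and (II) follows from (4). Because $x(\mu)$ satisfies row $k$,

$$
\text{the copies of activities }1,\dots,k\text{ have total size at most }M\beta_k. \tag{6}
$$

Step $k$ has three parts.

*Large copies.* The large copies of activity $k$ lie on different chains, and each is the first unplaced element of its chain. Put each into the bin held by its chain. By (II), these bins satisfy row $k$.

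*Small copies.* Let their sizes be $a_1\ge\dots\ge a_t$, where $t\le M$. We put them into different free bins, in this order. Call a bin *blocked* for the $i$th copy if its load before step $k$ exceeds $\beta_k-a_i$. By (6), the total load before step $k$ is at most $M\beta_k-ia_i$. Since $a_i\le\beta_k/2$, the number of blocked bins is at most

$$
\frac{M\beta_k-ia_i}{\beta_k-a_i}=M+(M-i)\frac{a_i}{\beta_k-a_i}\le2M-i.
$$

At least $i$ free bins are thus unblocked, and only $i-1$ free bins have been used in this step. Hence the $i$th copy can be placed. Bins that receive nothing satisfy row $k$ by (4). This establishes (I).

*Exchange of held bins.* After these placements, call a bin *light* if its load is at most $\beta_k/2$. By (6), at most $2M$ bins are not light, so at least $M\omega$ bins are light. Suppose that $s$ chains placed a copy in this step. The other chains hold $M\omega-s$ bins, which were not altered. The $s$ chains can therefore release their bins and take different light bins not held by the other chains.

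If one of these chains has just placed a copy of $(k,u)$ and its next element is a copy of $(l,v)$, its new bin has load at most

$$
\beta_k/2<\alpha_ku\le\beta_l-\alpha_lv.
$$

This restores (II).

After step $m$, associate a point with each bin. Set $(x_j,y_j)=(u,1)$ if the bin contains a copy of $(j,u)$, and $(x_j,y_j)=(0,0)$ if it contains no copy of activity $j$. These points lie in $X$ by (I), and their average is $(x(\mu),y(\mu))/(2+\omega)$. □

**Remark 1.** Distributing copies of a fractional solution among feasible solutions is a standard technique; see Carr et al. (2000) and Bar-Noy et al. (2001). The additional ingredient here is the exchange of held bins. It is needed because a chain need not be feasible. For $\alpha=(1,3,9)$ and $\beta=(1,4,12)$, the three full-level modes form a chain, but their total size is 13.

## 2. Comparison with the LP bound

Let $0<\varepsilon\le1$. Say that FC has *margin* $\varepsilon$ if some LP optimum $\bar x$ satisfies $f\bar x\le(1-\varepsilon)p\bar x$. This holds, for example, if $f\le(1-\varepsilon)p$. For $c\ge1$, let $g_c(\varepsilon)$ be the unique solution $g\ge1$ of

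$$
g-\ln g=c+\ln(1/\varepsilon). \tag{7}
$$

For fixed $c$ and $\varepsilon\to0$, we have $g_c(\varepsilon)=\ln(1/\varepsilon)+\ln\ln(1/\varepsilon)+c+o(1)$.

**Proposition 2.** If FC satisfies (2) and has margin $\varepsilon$, then $v_{LP}\le g_5(\varepsilon)\,v_N$.

*Proof.* Put $g=g_5(\varepsilon)>1$ and $\delta=\varepsilon/g$. Let $\mu$ give weight $\bar x_j$ to the mode $(j,1-\delta)$ for each $j$. Then $x(\mu)=(1-\delta)\bar x\in P$ and $y(\mu)=\bar x$.

Fix a nested relaxation, numbered as in Section 1. Take a nonempty antichain of large modes of this plan, with activities $k_1<\dots<k_r$, sizes $a_1,\dots,a_r$, and weights $z_1,\dots,z_r$. For $i\ne l$, incomparability and (4) give $a_i+a_l>\beta_{k_i}$. The same inequality holds for $i=l$ because the modes are large. Thus, with $t=\min_l a_l$,

$$
\beta_{k_i}<a_i+t,\qquad i=1,\dots,r. \tag{8}
$$

Let $L_i=\sum_{l\le i}a_lz_l$ and $L_0=0$. Since $x(\mu)\in P$, we have $L_i\le\beta_{k_i}$, and so $a_i\ge\max\{t,L_i-t\}$. Moreover, $a_r\le(1-\delta)\beta_{k_r}$ by (4), and then (8) yields $L_r\le\beta_{k_r}<t/\delta$. Consequently,

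$$
\sum_{i=1}^r z_i=\sum_{i=1}^r\frac{L_i-L_{i-1}}{a_i}
\le\int_0^{t+t/\delta}\frac{dL}{\max\{t,L-t\}}=2+\ln(1/\delta).
$$

This bound does not depend on the relaxation. By (7), $4+\ln(1/\delta)=g-1$. Proposition 1 therefore places the single point

$$
\frac{((1-\delta)\bar x,\ \bar x)}{g-1}
$$

in the convex hull of every nested relaxation. Its $x$-part lies in $P$ because $P$ is convex and contains $0$, so the point belongs to $N(P)$. The margin condition gives $p\bar x\le v_{LP}/\varepsilon$, and hence

$$
v_N\ge\frac{v_{LP}-\delta\,p\bar x}{g-1}\ge\frac{1-1/g}{g-1}\,v_{LP}=\frac{v_{LP}}g.\qquad\square
$$

The next result shows that both leading terms of this factor are correct.

**Proposition 3.** For every $0<\varepsilon\le1$ and $\rho<g_1(\varepsilon)$, there is an instance of FC satisfying (2), with margin $\varepsilon$, for which $v_{LP}>\rho\,v_N$.

*Proof.* Put $g=g_1(\varepsilon)$ and $\gamma=e^{1/\sqrt n}$. Let $p_j=1$ and $f_j=1-\varepsilon$ for all $j$, and let

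$$
P=\Big\{x\in[0,1]^n:\ \sum_{j=1}^k\gamma^jx_j\le\gamma^k,\quad k=1,\dots,n\Big\}.
$$

This set contains the unit vectors, so (2) holds. It also contains the point with all coordinates $1-1/\gamma$, so $v_{LP}\ge\varepsilon n(1-1/\gamma)$. The rows are nested, so $v_N=v^*$.

Consider a feasible solution with open activities $k_1<\dots<k_r$, where $r\ge1$. Put $W_i=\sum_{l\le i}\gamma^{k_l}x_{k_l}\le\gamma^{k_i}$ and $d_i=(k_{i+1}-k_i)\ln\gamma$. Summation by parts gives

$$
\sum_jx_j=W_r\gamma^{-k_r}+\sum_{i<r}W_i\big(\gamma^{-k_i}-\gamma^{-k_{i+1}}\big)\le1+\sum_{i<r}(1-e^{-d_i}).
$$

The profit is therefore at most $\varepsilon+\sum_{i<r}(\varepsilon-e^{-d_i})$.

By (7), $e^{1-g}=\varepsilon/g$. The tangent to $e^{-d}$ at $d=g-1$ then gives $e^{-d}\ge\varepsilon-\varepsilon d/g$ for all $d$. Since $\sum_id_i\le\sqrt n$, we obtain $v_N\le\varepsilon(1+\sqrt n/g)$. Hence

$$
\frac{v_{LP}}{v_N}\ge\frac{n(1-e^{-1/\sqrt n})}{1+\sqrt n/g},
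$$

and the right-hand side tends to $g$ as $n\to\infty$. □

At a margin of one percent, for instance, the supremum of $v_{LP}/v_N$ over all dimensions and all sets satisfying (2) lies between 7.6 and 12.1. The gap that needs closing can be much larger.

**Example 1.** Let $n\ge2$, $P=\{x\in[0,1]^n:x_i+x_j\le1\ \forall i\ne j\}$, $p_j=2$, and $f_j=1$. Then $v_{LP}=n/2$. If $r\ge2$ activities are open, their levels sum to at most $r/2$, so $v^*=1$. The margin is $1/2$ and $g_5(1/2)<8$. Thus all nested cuts together leave the bound above $n/16$.

## 3. Comparison with the clique bound

The factor in Proposition 3 is unbounded as the margin vanishes. We now show that all but a constant part of it is explained by conflicts between pairs of activities.

Two distinct modes $(j,u)$ and $(k,v)$ *conflict* if $j=k$, or if no $x\in P$ has both $x_j\ge u$ and $x_k\ge v$. A *clique* is a set of pairwise conflicting modes. Define

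$$
v_C=\sup\{px(\mu)-fy(\mu):\ \mu\text{ is a plan},\ x(\mu)\in P,\ \text{every clique has weight at most }1\}.
$$

A feasible solution of FC yields such a plan, of no smaller profit, by giving weight one to $(j,x_j)$ whenever $x_j>0$. Hence $v^*\le v_C\le v_{LP}$.

**Proposition 4.** Assume (2). Let $\mu$ be a plan with $x(\mu)\in P$ in which every clique has weight at most $\omega$. Then $(x(\mu),y(\mu))/(2+\omega)\in N(P)$. In particular,

$$
v_C\le3\,v_N. \tag{9}
$$

*Proof.* Fix a nested relaxation, numbered as in Section 1. If large modes $(j,u)$ and $(k,v)$ with $j<k$ are incomparable, then $\alpha_ju+\alpha_kv>\beta_k$. They conflict, because row $k$ is valid for $P\subseteq\mathbb R^n_+$. Modes of the same activity conflict by definition. Every antichain is therefore a clique, and Proposition 1 applies.

The scaled vector $x(\mu)/(2+\omega)$ lies in $P$ by (2), which proves the first claim. Taking $\omega=1$ gives (9). □

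**Proposition 5.** For every integer $h\ge1$ and every $\rho<2+h$, there is an instance of FC satisfying (2) and a plan $\mu$ such that $x(\mu)\in P$, every clique has weight at most $h$, and

$$
px(\mu)-fy(\mu)>\rho\,v_N.
$$

Thus the divisor in Proposition 4 is best possible for every positive integer $\omega$, and so is the constant in (9).

*Proof.* Let $q\ge3$ be an integer. We define $P\subseteq[0,1]^n$ by nested rows, one ending at each activity. The activities come in the following order.

- For $i=1,\dots,q$, group $i$ has $q$ *ordinary* activities. Each has coefficient $q^i$, right-hand side $2q^i$, and value $w_j=1$.
- For $i=1,\dots,h$, the $i$th *special* activity has coefficient and right-hand side $q^{q+i}$, and value $w_j=q$.

The right-hand sides are nondecreasing and all unit vectors are feasible, so (2) holds.

Consider a binary point of $P$. If it uses a special activity, the last one used fills its row, so nothing else is used and the value is $q$. Otherwise, two activities from one group fill that group's last row, which excludes the rest of the group and all earlier groups. Hence only the first group used can contribute two activities, and the value is at most $q+1$.

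Put $p=(\Lambda+1)w$ and $f=\Lambda w$, so that the objective is $wx-\Lambda w(y-x)$. The convex hull of the feasible set of FC has finitely many vertices. For large $\Lambda$, those with $x\ne y$ have negative profit. As $P$ is defined by nested rows,

$$
0<v_N=v^*\le q+1.
$$

Now give weight $2(q-1)/q^2$ to the mode $(j,1)$ of each ordinary activity, and weight $1-2/q$ to that of each special activity. At $x(\mu)$, the left-hand side of the last row of group $i$ is

$$
\sum_{l=1}^i2(q-1)q^{l-1}=2(q^i-1),
$$

so all ordinary rows hold. By induction on $i$, the left-hand side of the $i$th special row is at most

$$
2q^{q+i-1}+(1-2/q)q^{q+i}=q^{q+i}.
$$

Thus $x(\mu)\in P$.

Any two ordinary activities are feasible together at full level. A clique of modes of the plan therefore includes at most one ordinary mode, and its weight is at most $h(1-2/q)+2/q\le h$. The profit of the plan is $2(q-1)+h(q-2)$. Its ratio to $q+1$ tends to $2+h$ as $q\to\infty$. □

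**Remark 2.** For continuous activities, (9) has no converse. In Example 1, the modes with $u>1/2$ form a clique and the other modes earn no profit. Hence $v_C=1$, whereas $v_N>n/16$. The next section shows that a converse does hold for 0-1 packing problems, after at most two rounds.

## 4. Repeated application to 0-1 packing problems

Call $P$ a *packing set* if it satisfies (2) and is down-closed in $\mathbb R^n_+$. Such a set contains every unit vector $e_j$. Pure 0-1 problems correspond to $x=y$, so define

$$
N_0(P)=\{z:(z,z)\in N(P)\}.
$$

The equations $x=y$ define a face of each $\operatorname{conv}(X)$. Hence $N_0(P)$ is the intersection of $P$ with the convex hulls of the binary solutions of all systems (3b). It is again a packing set, with the same binary points as $P$. We may therefore post-optimize over it and repeat. Write $N_0^r(P)$ for the result of $r$ rounds.

The *conflict graph* has an edge $ij$ whenever $e_i+e_j\notin P$. It does not change from round to round. Let $C_0(P)$ be the set of $z\in P$ with $\sum_{j\in K}z_j\le1$ for every clique $K$ of this graph.

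**Proposition 6.** Every packing set $P$ satisfies

$$
\frac{1}{2^{r+1}-1}\,C_0(P)\subseteq N_0^r(P)\quad\forall r\ge0,\qquad\text{and}\qquad N_0^2(P)\subseteq C_0(P). \tag{10}
$$

If $x_i+x_j\le1$ is valid for $P$ for every edge $ij$ of the conflict graph, then

$$
\tfrac13\,C_0(P)\subseteq N_0(P)\subseteq C_0(P), \tag{11}
$$

and the factor $1/3$ is best possible under this hypothesis.

*Proof.* Let $z\in C_0(P)$, and suppose that $z/\kappa\in N_0^r(P)$. Apply Proposition 4 to the set $N_0^r(P)$, with weight $z_j/\kappa$ on the mode $(j,1)$ and with $\omega=1/\kappa$. This gives $z/(2\kappa+1)\in N_0^{r+1}(P)$. Starting from $\kappa=1$ proves the first inclusion in (10).

Next, suppose that the edge inequalities are valid for $P$. Number a clique $1,\dots,m$ and take $\alpha_k=2^k$. Every $x\in P$ satisfies

$$
\sum_{i=1}^k2^ix_i\le(2^k-2)(1-x_k)+2^kx_k\le2^k.
$$

Thus $\beta_k=2^k$. A binary solution of these rows has at most one nonzero coordinate in the clique, because its last such coordinate fills a row. This proves (11). For sharpness, take the set $P$ of Proposition 5 with $h=1$ and replace it by $C_0(P)$. This set still contains $x(\mu)$, and one round still gives $wz\le q+1$.

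Finally, let $P$ be any packing set and let $ij$ be an edge. Since $P$ is down-closed, some $c\ge0$ satisfies $\max_{x\in P}cx<c_i+c_j$. Both $c_i$ and $c_j$ are positive, as $e_i,e_j\in P$. The nested relaxation on $i,j$ with these scalings excludes $x_i=x_j=1$. Therefore $N_0(P)$ satisfies all edge inequalities, and applying (11) to it gives the second inclusion in (10). □

**Remark 3.** Starting from the edge inequalities of a complete graph on $n$ vertices, a single nested relaxation thus produces the clique inequality. The hierarchy of Sherali and Adams (1990) needs level $n-2$ to do so (Laurent, 2003).

This strength makes the closure difficult to compute.

**Corollary 1.** For every $\eta>0$, it is NP-hard to approximate $\max\{\sum_jz_j:z\in N_0(P)\}$ within a factor $n^{1-\eta}$, even when $P$ is the edge relaxation of the stable set problem in an $n$-vertex graph.

*Proof.* By (11), this value is within a factor 3 of the maximum over $C_0(P)$. By LP duality, the latter is the fractional chromatic number of the complementary graph. That number is within a factor $1+\ln n$ of the chromatic number (Lovász, 1975), which is NP-hard to approximate within $n^{1-\eta'}$ for every $\eta'>0$ (Zuckerman, 2007). Take $\eta'=\eta/2$. □

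We last determine the worst-case rate of convergence up to a factor of two. The lower bound uses half-integral points in the manner of Chvátal, Cook, and Hartmann (1989). Dash and Dubey (2021) use a related rounding property for single-row knapsack cuts.

**Proposition 7.**

(a) For every packing set $P$ and $1\le r\le n$, we have $(r/n)\,N_0^r(P)\subseteq\operatorname{conv}(P\cap\{0,1\}^n)$.

(b) For $1\le r<n$, there is a packing polytope $P$ whose binary points have at most $r$ ones, while $(\tfrac12,\dots,\tfrac12)\in N_0^r(P)$.

Consequently, for $1\le r<n$, the largest integrality gap after $r$ rounds lies between $n/(2r)$ and $n/r$. For $n\ge3$, the largest number of rounds needed to reach the integer hull lies between $\lceil n/2\rceil$ and $n$.

*Proof.* (a) Put $D_j(P)=\operatorname{conv}\{x\in P:x_j\in\{0,1\}\}$. We first show that $N_0(P)\subseteq D_j(P)$. The set $D_j(P)$ is compact, convex, and down-closed, so it suffices to consider its valid inequalities $cx\le c_0$ with $c\ge0$.

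Use as key variables the indices $i\ne j$ with $c_i>0$, scaled by $c_i$, followed by $j$, scaled by $c_j+\Lambda$. Because $P$ is down-closed, the next-to-last row, if there is one, has right-hand side at most $c_0$. Binary solutions with $x_j=0$ therefore satisfy $cx\le c_0$. The last row shows that those with $x_j=1$ satisfy

$$
cx\le\max_{x'\in P}\{cx'-\Lambda(1-x'_j)\}.
$$

By compactness, the right-hand side tends to $\max\{cx':x'\in P,\ x'_j=1\}\le c_0$ as $\Lambda\to\infty$. Hence $cx\le c_0$ is valid for $N_0(P)$.

The conditions $x_j=0$ and $x_j=1$ define faces. Applying $D_j$ successively for the indices in an $r$-element set $T$ therefore gives

$$
\operatorname{conv}\{x\in P:\ x_j\in\{0,1\}\ \forall j\in T\},
$$

as in the sequential convexification of Balas, Ceria, and Cornuéjols (1993). This set contains every $z\in N_0^r(P)$. Setting the coordinates of $z$ outside $T$ to zero thus yields a point of the integer hull. The average of these points over all $T$ is $(r/n)z$.

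(b) Let

$$
P=\Big\{x\in[0,1]^n:\ \sum_{j\in T}x_j\le r+\tfrac12\ \text{ whenever }|T|=r+1\Big\}.
$$

Its binary points have at most $r$ ones. Let $Z_s$ consist of the points of $\{\tfrac12,1\}^n$ with at most $r-s$ ones. We prove $Z_s\subseteq N_0^s(P)$ for $s=0,\dots,r$. The case $s=0$ is immediate.

Take $z\in Z_{s+1}$, and let $H=\{j:z_j=\tfrac12\}$. By induction, $z$ and all points $z+e_j/2$ with $j\in H$ lie in $N_0^s(P)$. For any nested relaxation of this set, numbered as in Section 1, it follows that

$$
\beta_k\ge\sum_{i\le k}\alpha_iz_i+\frac{A_k}{2},\qquad A_k=\max\big(\{0\}\cup\{\alpha_i:i\in H,\ i\le k\}\big).
$$

Put $\sigma_i=0$ for $i\notin H$. For the key indices in $H$, in order, choose $\sigma_i\in\{-1,1\}$ so that $\sigma_i\sum_{l<i}\alpha_l\sigma_l\le0$. Give the remaining indices of $H$ arbitrary signs. Induction on $k$ shows that $|\sum_{i\le k}\alpha_i\sigma_i|\le A_k$. Hence both binary points $z\pm\sigma/2$ satisfy (3b), and their average is $z$. Thus $z\in N_0^{s+1}(P)$. □

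Several questions remain. Propositions 2 and 3 leave the constant $c$ in (7) undetermined between 1 and 5, and we do not know the best factor in (10) for $r\ge2$. Problems with mandatory demands fall outside (2) and would require a different measure of strength. Finally, one could post-optimize over a tree-structured family of subsets instead of a chain. Friggstad and Gao (2015) show that for such rows even all rank inequalities, which include the clique inequalities, can leave a gap of order at least $\sqrt{\log n}$. No constant bound like (9) can hold for that larger scheme, which makes it a natural place to look for stronger cuts.
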